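\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\FF{{\mathbb F}}
\def\C{{\mathscr C}}
\def\F{{\mathscr F}}
\def\G{{\mathscr G}}
\def\PP{{\mathcal P}}
\def\e{\varepsilon}

\begin{document}
\title{Learnable implies polynomially learnable under input distributions generated from random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vidyasagar asked which families of input distributions force every learnable concept class to be polynomially learnable. We show that this holds, for the number of labelled examples, whenever the inputs are generated from fair bits by a set of samplers closed under fixing, negating and identifying bits. For such a family, one shattering dimension decides whether a class can be learned under all members with a common sample size. Learning to any one accuracy below $1/2$ then implies learning to accuracy $\e$ from $\e^{-O(1)}$ examples. The VC dimension may be infinite, and the exponent arbitrarily large. For an unknown uniform distribution on an affine subspace over $\FF_q$, Vidyasagar's property turns out to be equivalent to an exponential bound on line-free sets, and so it holds for $q=2,3$.
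\end{abstract}

\section{Introduction}

Problem 12.6 in Vidyasagar's book \cite{V} starts from a peculiarity of distribution-free learning: a concept class that can be learned at all can be learned from a sample of size polynomial in $1/\e$. The problem asks for an intrinsic reason for this, and for other families of input distributions with the same property. Under one fixed distribution the property can fail \cite{BI}. Pestov \cite{P} showed that a single neural network realizes arbitrarily fast growth of the sample complexity. He conjectured that every family of distributions either allows arbitrarily fast growth or forces the rate $O(1/\e)$.

The positive examples known to us come down to the Vapnik--Chervonenkis theorem. If the family contains a total variation ball, then learnable classes have finite VC dimension (\cite{V}, Theorem 8.8). For the family of all non-atomic measures, the same is true modulo countable sets \cite{P2}. For product distributions with a fixed number of factors, one uses the VC dimension along axis-parallel lines; see Holzman, Moran and Shlimovich \cite{HMS} and the earlier papers \cite{CD,LM,CM}. That parameter says nothing on Boolean cubes of unbounded dimension \cite{HMS}. Once the inputs must come from a restricted class of samplers, a large VC dimension need not obstruct learning \cite{BKLST}. For obstacles to a theory of general families, see \cite{DKRZ,LB}.

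Here we exhibit a different mechanism. Suppose the inputs are computed from fair random bits by a sampler taken from a set $\G$. We assume only that a sampler stays in $\G$ when some of its bits are fixed, negated, or tied together. This covers Bernoulli convolutions, polynomial maps of bounded degree, generator networks with a binary latent code, and also the family of all distributions. We prove that the only obstruction to learning is a sampler whose bits can all be read off by concepts. If the number of such bits is bounded, then the sample complexity is polynomial, uniformly over the family (Theorem \ref{th:main}). In particular, weak learning implies strong learning, although the reweighted distributions used in boosting \cite{Sch} are generally absent from the family. The core of the proof is a Sauer--Shelah type theorem for subcubes (Theorem \ref{th:cube}).

Theorem \ref{th:main} concerns learning under each fixed member of the family. If the member is unknown, a properly learnable class can still be learned from polynomially many labels, with the help of unlabelled points (Corollary \ref{c:labels}). The number of unlabelled points cannot be bounded in general (Example \ref{ex:hidden}). For affine subspaces we bound the whole sample, and there Vidyasagar's question becomes the cap set problem (Theorem \ref{th:flats}). Already over $\FF_2$, neither side of Pestov's alternative holds.

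We begin with the definitions and the combinatorial theorem, turn to learning in Section \ref{s:learn}, and test the hypotheses in Section \ref{s:limits}.

\section{Learnability and samplers}

\subsection{Learning under one distribution and under a family}

The domain $\Omega$ is a standard Borel space. Concepts are Borel sets, identified with their indicators, and the distance under $\mu$ is $\mu(f\neq g)$. A set of concepts is {\em $\e$-separated} if all its pairwise distances exceed $\e$.

Let $m(\e,\delta,\C,\mu)$ be the least number of labelled examples from which some rule, allowed to depend on $\mu$, learns every target in $\C$ to error at most $\e$ with probability at least $1-\delta$. The class $\C$ is {\em PAC learnable under a family} $\PP$ if, for all $\e,\delta>0$, one rule and one sample size serve for every $\mu\in\PP$. Rules are jointly measurable in the sample and the point to be classified. A rule is {\em proper} if its values lie in $\C$.

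We recall three standard facts. The first is stated in the form that its proof gives.

\begin{theorem}[\cite{BI}; Theorem 6.3 in \cite{V}]\label{th:BI}
Suppose a list of $N$ hypotheses contains one within $\e/2$ of the target. Then a member of the list with fewest errors on $\lceil (32/\e)\ln(N/\delta)\rceil$ examples has error at most $\e$ with probability at least $1-\delta$.
\end{theorem}

\begin{lemma}\label{l:memo}
(a) Suppose that for every $\e>0$ there is $s$ such that each $\mu\in\PP$ either is supported on at most $s$ points or gives measure at most $\e$ to all concepts. Then $\C$ is PAC learnable under $\PP$.

(b) If $\mu$ is uniform on $N$ points and $\C$ shatters $\eta N$ of them, then $m(\eta/8,1/8,\C,\mu)>N/2$.
\end{lemma}

\begin{IEEEproof}
(a) Return the set of positive examples. Its error is at most the measure of the target. It is also at most the unseen mass, whose mean is at most $s/m$ after $m$ examples from $s$ points.

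(b) Label the shattered set at random. After at most $N/2$ examples the mean error on this set is at least $\eta/4$. This error is at most $\eta$, so it exceeds $\eta/8$ with probability at least $1/7$.
\end{IEEEproof}

The third fact follows from $k$ applications of the Cauchy--Schwarz inequality and goes back to Erd\H{o}s \cite{Er}.

\begin{lemma}\label{l:box}
Let $E$ be a random subset of a finite product $Y_0\times Y_1\times\dots\times Y_k$, of mean density $\eta$. Choose $y_0\in Y_0$ and $y_j^0,y_j^1\in Y_j$ uniformly, independently of each other and of $E$. Then all $2^k$ corners $(y_0,y_1^{z_1},\dots,y_k^{z_k})$ lie in $E$ with probability at least $\eta^{2^k}$.
\end{lemma}

\subsection{Closed sets of samplers}

A {\em sampler} is a Borel map $g\colon\{0,1\}^I\to\Omega$, where $I$ is finite or countable. Its {\em law} is the image of the uniform measure $\lambda$. A {\em substitution} is a map $\pi\colon\{0,1\}^k\to\{0,1\}^I$, with $k$ finite, each coordinate of which is $0$, $1$, some $z_j$, or some $1-z_j$. Substitutions are closed under composition. A set $\G$ of samplers is {\em closed} if $g\circ\pi\in\G$ for every $g\in\G$ and every substitution $\pi$ into the domain of $g$. We write $\PP(\G)$ for the family of laws.

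\begin{example}
The following sets are closed.
\begin{enumerate}
\item All samplers. Their laws are all the probability measures on $\Omega$.
\item The {\em linear samplers} $z\mapsto v_0+\sum_i z_iv_i$ into $\R^p$, where $\sum_i\|v_i\|<\infty$. Their laws include Lebesgue measure on a cube and the Cantor measure.
\item Polynomial maps of degree at most $r$, over $\R$ or over $\FF_2$, in any finite number of bits.
\item Maps each output coordinate of which depends on at most $r$ bits.
\item Any closed set, followed by any set of Borel maps. This includes the generator networks with given hidden layers, arbitrary activations and weights, and any number of random input bits.
\end{enumerate}
\end{example}

Define $\dim_\G\C$ as the supremum of those $k$ for which there are a sampler $g\in\G$ on $\{0,1\}^k$ and concepts $c_1,\dots,c_k\in\C$ with
\[c_j(g(z))=z_j\qquad\text{for all $z$ and $j$.}\]
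When $\G$ consists of all samplers, this is the dual VC dimension. In general it can be much smaller.

\begin{example}
Closed convex subsets of $\R^p$, $p\geq2$, have infinite VC dimension, but their dimension for the linear samplers is $p$. Halfspaces give the lower bound. If $k>p$, take a relation $\sum_i\tau_iv_i=0$ with $\tau_j=1=\max_i|\tau_i|$, and put $z_i=1$ exactly when $\tau_i<0$. Then $z_j=0$, while $z+\tau$ lies on the face of $[0,1]^k$ where the $j$th coordinate is $1$. So $g(z)$ belongs to the convex hull of $g(\{z_j=1\})$, and no convex $c_j$ exists.
\end{example}

\section{Large entropy produces coordinates on a subcube}

\begin{theorem}\label{th:cube}
For every $k$ there is $a$ with the following property. Let $0<\e\leq1/2$, let $I$ be finite or countable, and let $\F$ be a finite $\e$-separated set of Borel functions $\{0,1\}^I\to\{0,1\}$ with $\log_2|\F|\geq\e^{-a}$. Then there are a substitution $\pi$ on $\{0,1\}^k$ and $f_1,\dots,f_k\in\F$ such that $f_j(\pi(z))=z_j$ for all $z$ and $j$.
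\end{theorem}

The bound does not involve $I$. We first find many disjoint blocks of coordinates, along each of which a random member of $\F$ is hard to predict. Two random values in each block then give a subcube with approximate coordinate functions. A further substitution makes them exact.

Until the last step, $I$ is finite, $X=\{0,1\}^I$, and $c$ is a uniformly random member of $\F$.

\subsection{Prediction along fibres}

For $R\subseteq I$, the {\em $R$-fibre} through $x$ consists of the points agreeing with $x$ outside $R$. Let $\rho_R(x,t)$ be the least probability of error in guessing $c(x)$ from $t$ independent uniform points of this fibre and their labels. The guesser knows $x$, $R$ and $\F$. This quantity is non-increasing in $t$. Moreover, for $i\notin R$,
\begin{equation}\label{eq:one}
\rho_{R\cup\{i\}}(x,4t)\leq\rho_R(x,t)+e^{-t/2}.
\end{equation}
Indeed, by Hoeffding's inequality, at least $t$ of the $4t$ points fall into the $R$-fibre through $x$, except with probability $e^{-t/2}$.

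For $W\subseteq X$ put $\|f\|_W=\int_W|f|\,d\lambda$ and $\rho_R(W,t)=\int_W\rho_R(x,t)\,d\lambda(x)$. A {\em $B$-bit $R$-code} assigns to each $f\in\F$ a Boolean function $\hat f$ on $X$, in such a way that the functions $\hat f$ have at most $2^B$ distinct restrictions to each $R$-fibre. Let $\alpha_R(W,B)$ be the minimum of $\E\|c-\hat c\|_W$ over such codes.

The second part of the next lemma is a version, localized to $W$, of the grid arguments used for product distributions \cite{CD,HMS}.

\begin{lemma}\label{l:codes}
For positive integers $B,t$ and disjoint $R,S\subseteq I$,
\begin{gather}
\alpha_R(W,t)\leq\rho_R(W,t)\leq\alpha_R(W,B)+2\sqrt{B/t},\label{eq:code}\\
\rho_{R\cup S}(W,t^4)\leq\rho_R(W,t)+2\rho_S(W,t)+4/\sqrt t.\label{eq:sub}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Use the same $t$ random elements of $\{0,1\}^R$ as the sample in every $R$-fibre. Once they are fixed, the optimal guesses form a $t$-bit code. Averaging gives the first inequality.

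Next, take a list of at most $2^B$ Boolean functions on a fibre, and any target. Select a member of the list that disagrees with the target at the fewest sample points lying in $W$. For a sample of size $t$, the largest deviation of the empirical from the true error on $W$ has mean at most $\sqrt{\ln(2^{B+1})/(2t)}\leq\sqrt{B/t}$. So the mean error of the selected function exceeds the best one by at most $2\sqrt{B/t}$. Averaging over the fibres proves (\ref{eq:code}).

Let $c'$ and $c''$ be the images of $c$ under optimal $t$-bit codes for $R$ and for $S$. Draw $t^2$ elements of $\{0,1\}^R$. In every $R$-fibre, make the above selection from the list of the $R$-code, with $c''$ as the target. The resulting function $\tilde c$ satisfies $\E\|\tilde c-c''\|_W\leq\E\|c'-c''\|_W+2/\sqrt t$. Hence
\[\E\|\tilde c-c\|_W\leq\alpha_R(W,t)+2\alpha_S(W,t)+2/\sqrt t.\]
Fix a draw for which this inequality holds. On an $(R\cup S)$-fibre, $\tilde c$ is determined by the restrictions of $c''$ to $t^2$ of the $S$-fibres. So we have a $t^3$-bit code for $R\cup S$, and (\ref{eq:code}) gives (\ref{eq:sub}).
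\end{IEEEproof}

If $t\geq16/\sigma^2$, then (\ref{eq:sub}), applied to the set on the left below, yields
\begin{equation}\label{eq:point}
\lambda\{x\colon\rho_R(x,t)<\sigma,\ \rho_S(x,t)<\sigma,\ \rho_{R\cup S}(x,t^4)\geq\tau\}\leq4\sigma/\tau.
\end{equation}

\subsection{A hard block contains two hard blocks}

By (\ref{eq:point}), when a hard block is partitioned, some part is usually hard. If it were always exactly one part, then the hardness would be carried by a single coordinate, and (\ref{eq:one}) forbids this. We make the argument precise with the linearity test of Blum, Luby and Rubinfeld \cite{BLR}, in the Fourier form of \cite{BCHKS}.

\begin{lemma}\label{l:split}
Let $0<\eta\leq10^{-3}$ and $t\geq\eta^{-11}$. Suppose $\lambda(W)\geq\eta$ and $\rho_R(x,t^{17})\geq\eta$ on $W$. Then there are disjoint $R',R''\subseteq R$ and a set $W'\subseteq W$, with $\lambda(W')\geq\eta^5$, on which both $\rho_{R'}(x,t)$ and $\rho_{R''}(x,t)$ are at least $\eta^5$.
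\end{lemma}

\begin{IEEEproof}
Suppose not. Call $S\subseteq R$ {\em light} at $x$ if $\rho_S(x,t^4)<\eta^3$, and {\em heavy} at $x$ if $\rho_S(x,4t^4)\geq2\eta^3$. No set is both. By (\ref{eq:one}), adding one coordinate to a light set never produces a heavy one.

Fix a partition of $R$ into four possibly empty parts. Discard the following points of $W$.
\begin{itemize}
\item Those at which two parts have $\rho(x,t)\geq\eta^5$. By assumption, their measure is less than $6\eta^5$.
\item Those at which two parts have $\rho(x,t)<\eta^5$ but their union is not light. By (\ref{eq:point}), their measure is at most $6\cdot4\eta^2$.
\item Those at which, for some grouping of the parts into two pairs, neither union is heavy. Since $(4t^4)^4\leq t^{17}$, inequality (\ref{eq:point}) bounds their measure by $3\cdot8\eta^2$.
\end{itemize}
The total is at most $49\eta^2\leq\lambda(W)/20$. At a surviving point there is a part $P$ such that the other three have $\rho(x,t)<\eta^5$. The union of two of those three is light. The union of $P$ with another part is the complement of such a set, and so it is heavy.

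Now let $S,S'$ be independent uniform subsets of $R$, and take the partition they generate. Some $x\in W$ survives with probability at least $0.95$; fix it. Put $F(S)=-1$ if $S$ is heavy at $x$, and $F(S)=1$ otherwise. Whenever $x$ survives, $S$ is light or heavy, and
\[F(S)F(S')F(S\triangle S')=1,\qquad F(R\setminus S)=-F(S).\]
Expand $F$ in the characters $S\mapsto(-1)^{|S\cap U|}$, $U\subseteq R$. Then
\[0.9\leq\E F(S)F(S')F(S\triangle S')=\sum_U\hat F(U)^3\leq\max_U\hat F(U).\]
So for some $U$ we have $F(S)=(-1)^{|S\cap U|}$ with probability at least $0.95$. This $U$ is non-empty, because $|\E F|\leq0.05$.

Choose $i\in U$. With probability at least $1/4$, we have $i\notin S$ and $|S\cap U|$ even. Except with probability $0.15$, the function $F$ agrees with the character at both $S$ and $S\triangle\{i\}$, and $S$ is light or heavy. When all of this happens, $S$ is light and $S\cup\{i\}$ is heavy, a contradiction.
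\end{IEEEproof}

\begin{corollary}\label{c:blocks}
Let $\eta=(\e/1000)^{5^{K-1}}$ and $t\geq\eta^{-11}$. Suppose $\F$ is $\e$-separated and $\log_2|\F|\geq t^{17^{K-1}}+1$. Then there are disjoint $R_1,\dots,R_K\subseteq I$ and $W\subseteq X$ such that
\begin{equation}\label{eq:hard}
\lambda(W)\geq\eta,\qquad\rho_{R_j}(x,t)\geq\eta\quad\text{for all $x\in W$ and $j\leq K$.}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Put $B=t^{17^{K-1}}$. No function is within $\e/2$ of two members of $\F$. So a list of $2^B$ functions leaves at least half of $\F$ at distance more than $\e/2$, and $\alpha_I(X,B)\geq\e/4$. By (\ref{eq:code}), $\rho_I(x,B)\geq\e/8$ on a set of measure at least $\e/8$. Apply Lemma \ref{l:split} $K-1$ times, starting with the parameter $\e/1000$ and splitting each time one of the two newest blocks. The bounds for older blocks persist, since $\rho$ is non-increasing in the sample size.
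\end{IEEEproof}

\subsection{From hard blocks to a subcube}

Let $R_0$ be the complement of $R_1\cup\dots\cup R_K$, and write $X=Y_0\times\dots\times Y_K$ with $Y_j=\{0,1\}^{R_j}$. The random points of Lemma \ref{l:box} define a random substitution
\[\pi(z)=(y_0,y_1^{z_1},\dots,y_K^{z_K}).\]
Say that a Boolean function on $\{0,1\}^K$ {\em detects} $z_j$ if it is constant on $\{z_j=0\}$ and takes the opposite value on at least a quarter of $\{z_j=1\}$.

In the next proof we reveal labels at random until one more round tells us little. This is the familiar pinning device \cite{Mo,RT}, applied to a grid.

\begin{lemma}\label{l:detect}
For every $K$ there is $b\geq11$ such that the following holds. Assume (\ref{eq:hard}), where $\eta\leq10^{-3}$ and $t\geq\eta^{-b}$. Put $\beta=(\eta/8)^{(K+1)2^K}$. Then, with probability at least $\beta/4$, there are $f_1,\dots,f_K\in\F$ such that $f_j\circ\pi$ detects $z_j$ for every $j$.
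\end{lemma}

\begin{IEEEproof}
{\em Predictors.} For $1\leq i\leq K$ draw independent uniform points $u_i^1,u_i^2,\ldots\in Y_i$. Let $\Gamma_i^T=\{u_i^1,\dots,u_i^T\}$, and let $\Gamma^T$ denote all the draws up to time $T$. For $x=(x_0,\dots,x_K)$ define the grid
\[G_j^T(x)=\{x'\colon x'_0=x_0,\ x'_j\in\Gamma_j^T,\ x'_i\in\Gamma_i^T\cup\{x_i\}\text{ for }i\neq0,j\}.\]
Let $p_j^T(x)$ be the conditional probability that $c(x)=1$, given $\Gamma^T$ and the values of $c$ on $G_j^T(x)$. For fixed $x$ and $j$ this is a martingale in $T$ with values in $[0,1]$, so its mean squared increments sum to at most $1$. Put $\gamma=\beta^2/(32K)$. There is $1\leq T\leq\lceil K/\gamma^2\rceil$ such that
\[\Delta_j(x)=|p_j^{T+1}(x)-p_j^T(x)|\]
has mean at most $\gamma$ for every $j$, when $x$ is uniform. Fix this $T$. Let $h_j(x)=1$ if $p_j^T(x)>1/2$, and $h_j(x)=0$ otherwise.

{\em The predictors fail together.} The grid $G_j^T(x)$ does not depend on $x_j$. Hence, for fixed $\Gamma^T$, the map $c\mapsto h_j$ is a $B$-bit $R_j$-code with $B=(T+1)^K$. Let $V_j$ be the set of $x\in W$ with $\Pr(h_j(x)\neq c(x))<\eta/2$. By (\ref{eq:code}) and (\ref{eq:hard}),
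\[\eta\lambda(V_j)\leq\tfrac\eta2\lambda(V_j)+2\sqrt{B/t}.\]
Since $B\leq(K/\gamma^2+2)^K$, we can choose $b$, depending only on $K$, so that $t\geq64K^2B/\eta^4$. Then $\lambda(V_j)\leq\eta/(2K)$, and $W\setminus\bigcup_jV_j$ has measure at least $\eta/2$. Consequently there are bits $s_1,\dots,s_K$ such that the random sets
\[E_j=\{x\colon h_j(x)=s_j\neq c(x)\}\]
satisfy $\Pr(x\in E_j)\geq\eta/4$ for all $j$, on a set of points $x$ of measure at least $\eta/2^{K+1}$.

The intersection of independent copies of $E_1,\dots,E_K$ therefore has mean density at least $(\eta/8)^{K+1}$. Let $w_j(\pi)$ be the probability, given $\pi$, that $E_j$ contains the image of $\pi$. Lemma \ref{l:box} gives $\E\prod_jw_j(\pi)\geq\beta$. So, with probability at least $\beta/2$, all the $w_j(\pi)$ are at least $\beta/2$.

{\em One face does not predict the other.} Let $H_j$ be the event that $h_j=s_j$ on the whole image of $\pi$ and $c=1-s_j$ on $\pi(\{z_j=0\})$. Then $\Pr(H_j\mid\pi)\geq w_j(\pi)$.

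Fix $z$ with $z_j=1$ and put $x=\pi(z)$. Use the opposite corner as the next round of draws, that is, take $u_i^{T+1}=y_i^{1-z_i}$. This gives $(x,\Gamma^{T+1},c)$ the same joint distribution as before. The grid $G_j^{T+1}(x)$ now contains the face $\pi(\{z_j=0\})$, and it contains $G_j^T(x')$ for every corner $x'$. So $H_j$ is determined by $\pi$, $\Gamma^T$ and the values of $c$ on $G_j^{T+1}(x)$. On $H_j$ we have $h_j(x)=s_j$, so the conditional probability of $c(x)=s_j$ at time $T$ is at least $1/2$. Therefore
\begin{equation}\label{eq:face}
\Pr(H_j,\ c(x)=s_j\mid\pi)\geq\tfrac12\Pr(H_j\mid\pi)-\E(\Delta_j(x)\mid\pi).
\end{equation}
Let $v_j(\pi)$ be the average of $\E(\Delta_j(x)\mid\pi)$ over all $z$ with $z_j=1$. Its mean is at most $\gamma$. So all the $v_j(\pi)$ are at most $\beta/8$, except with probability $8K\gamma/\beta=\beta/4$.

Thus, with probability at least $\beta/4$, we have $w_j(\pi)\geq\beta/2$ and $v_j(\pi)\leq\beta/8$ for all $j$. For such $\pi$, inequality (\ref{eq:face}) shows that, conditionally on $H_j$, the mean fraction of $\{z_j=1\}$ on which $c\circ\pi=s_j$ is at least $1/4$. Some outcome in $H_j$ attains at least this mean, and its value of $c$ is the required $f_j$.
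\end{IEEEproof}

\subsection{Exact coordinates}

\begin{lemma}\label{l:exact}
For every $k$ there is $K$ such that the following holds. If $f_1,\dots,f_K$ are functions on $\{0,1\}^K$ and each $f_i$ detects $z_i$, then some substitution $\pi'\colon\{0,1\}^k\to\{0,1\}^K$ turns $k$ of them into the $k$ coordinate functions.
\end{lemma}

\begin{IEEEproof}
Let $D_i$ be the set where $f_i$ differs from its value on $\{z_i=0\}$. Then $D_i\subseteq\{z_i=1\}$ and $\lambda(D_i)\geq1/8$.

Take $K=kL$ with $L$ large. Partition the coordinates at random into blocks $J_1,\dots,J_k$ of size $L$, and pick $i_j\in J_j$ uniformly. The tuple $(i_j)$ is within $k^2/K$ in total variation of $k$ independent uniform indices. By Jensen's inequality, $\E\lambda(\bigcap_jD_{i_j})\geq8^{-k}-k^2/K\geq9^{-k}$. Fix a partition for which this bound holds. Then the set
\[E=\Big\{\big((y_1,i_1),\dots,(y_k,i_k)\big)\colon(y_1,\dots,y_k)\in\bigcap_jD_{i_j}\Big\}\]
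has density at least $9^{-k}$ in $\prod_j(\{0,1\}^{J_j}\times J_j)$.

Choose independent uniform elements $(y_j^0,i_j^0)$ and $(y_j^1,i_j^1)$ in each factor. Let $\Phi$ be the indicator that all corners lie in $E$. By Lemma \ref{l:box}, $\E\Phi\geq9^{-k2^k}$. Put $\chi_j=1$ if the coordinate $i_j^1$ of $y_j^0$ is $0$, and $\chi_j=-1$ otherwise.

Expand $\E\,\Phi\prod_j(1+\chi_j)$. Every term except $\E\Phi$ contains some $\chi_j$. When the variables of the other blocks are fixed, such a term has the form $\varphi(y_j^0,i_j^0)\psi(y_j^1,i_j^1)\chi_j$ with $|\varphi|,|\psi|\leq1$. Average $\varphi$ over $i_j^0$, and let $\hat\varphi(i)$, $i\in J_j$, be the degree one Fourier coefficients of the result. The mean of the term is at most $L^{-1}\sum_i|\hat\varphi(i)|\leq L^{-1/2}$ in absolute value. So for $2^kL^{-1/2}<9^{-k2^k}$ there is an outcome with $\Phi=1$ and all $\chi_j=1$.

Put $\pi'(z)=(y_1^{z_1},\dots,y_k^{z_k})$. If $z_j=1$, then $\pi'(z)\in D_{i_j^1}$ because $\Phi=1$. If $z_j=0$, then $\pi'(z)\notin D_{i_j^1}$ because $\chi_j=1$. So $f_{i_j^1}\circ\pi'$ is $z_j$ or $1-z_j$. In the second case, negate the variable $z_j$.
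\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:cube}]
Take $K$ from Lemma \ref{l:exact}, $b$ from Lemma \ref{l:detect}, $\eta$ from Corollary \ref{c:blocks}, and $t=\lceil\eta^{-b}\rceil$. Then $t^{17^{K-1}}+1\leq\e^{-a}$ for some $a$ depending only on $k$. For finite $I$, the three statements show that $\pi\circ\pi'$ is the required substitution.

For infinite $I$, approximate each $f\in\F$ within $\zeta$ by a function $f^*$ of finitely many coordinates. For small $\zeta$ the approximants are still $\e$-separated. Apply Corollary \ref{c:blocks} and Lemma \ref{l:detect} to them, and add the unused coordinates to $R_0$. Every corner of $\pi$ is uniformly distributed. So each $f$ agrees with $f^*$ on the image of $\pi$, except with total probability $2^K|\F|\zeta$. As $\beta$ does not depend on $\zeta$, we can make this smaller than $\beta/4$ and conclude as before.
\end{IEEEproof}

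\section{Learnable classes are polynomially learnable}\label{s:learn}

\subsection{Closed sets of samplers}

\begin{theorem}\label{th:main}
Let $\G$ be a closed set of samplers and $\C$ a concept class. The following are equivalent.
\begin{enumerate}
\item For some $\e<1/2$ and $\delta<1$, the numbers $m(\e,\delta,\C,\mu)$, $\mu\in\PP(\G)$, are bounded.
\item $d=\dim_\G\C$ is finite.
\item There is $a$ such that for all $\mu\in\PP(\G)$, $0<\e\leq1/2$ and $0<\delta<1$,
\[m(\e,\delta,\C,\mu)\leq\e^{-a}+\frac{32}\e\ln\frac1\delta.\]
\end{enumerate}
The exponent $a$ can be chosen to depend only on $d$, and the rules in 3) can be chosen proper.
\end{theorem}

\begin{IEEEproof}
Assume 1), with the bound $m$. Let $c_j\circ g=z_j$ for $j\leq k$, and consider learning under the law of $g$. Once the sample points and any randomness of the rule are fixed, there are at most $2^m$ possible hypotheses. By Bessel's inequality, each is within $\e$ of at most $(1-2\e)^{-2}$ of the $c_j$. Summing the probabilities of success over $j$ gives $(1-\delta)k\leq2^m(1-2\e)^{-2}$. This proves 2).

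Assume 2), and let $\mu$ be the law of $g\in\G$. Composition with $g$ preserves distances. Since $\G$ is closed, Theorem \ref{th:cube} with $k=d+1$ gives $a_0=a_0(d)$ such that
\begin{equation}\label{eq:pack}
\log_2|\F|<\e^{-a_0}\quad\text{for every $\F\subseteq\C$ that is $\e$-separated under $\mu$.}
\end{equation}
Apply Theorem \ref{th:BI} to a maximal $\e/2$-separated subset of $\C$ to obtain 3). Clearly 3) implies 1).
\end{IEEEproof}

Every class that is PAC learnable under $\PP(\G)$ satisfies 1). Unlabelled data can then replace the knowledge of $\mu$.

\begin{corollary}\label{c:labels}
Let $\G$ be closed, and let $\C$ be properly PAC learnable under $\PP(\G)$. Then one proper rule learns $\C$ under all of $\PP(\G)$ from $\e^{-O(1)}+O(\e^{-1}\ln(1/\delta))$ labelled examples, together with an unlabelled sample whose size does not depend on the distribution or the target.
\end{corollary}

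\begin{IEEEproof}
As in \cite{HKLM}, run the given rule on all labellings of an unlabelled sample. This produces a list of concepts, of bounded length, which with probability $1-\delta/3$ contains one within $\e/8$ of the target. A second unlabelled sample estimates all distances in the list to within $\e/8$, with probability $1-\delta/3$. Take a maximal sublist whose estimated distances exceed $\e/4$. It is $\e/8$-separated, so (\ref{eq:pack}) bounds its length. It contains a concept within $\e/2$ of the target, so Theorem \ref{th:BI} applies.
\end{IEEEproof}

\subsection{Affine subspaces and cap sets}

Let $\Omega$ be the space of finitely supported sequences over $\FF_q$. A {\em flat} is a finite-dimensional affine subspace, and $\mathcal A_q$ is the family of uniform distributions on flats. Thus $\mathcal A_2$ consists of the laws of the closed set of affine samplers. Let $\ell_q(n)$ be the largest density of a subset of $\FF_q^n$ containing no affine line. Furstenberg and Katznelson \cite{FK} proved that $\ell_q(n)\to0$ for every $q$. Trivially $\ell_2(n)=2^{-n}$, and $\ell_3(n)$ decays exponentially by the theorem of Ellenberg and Gijswijt \cite{EG}.

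In the next theorem the distribution is unknown, every sample point is counted, and rules may be improper.

\begin{theorem}\label{th:flats}
The following are equivalent.
\begin{enumerate}
\item Every class that is PAC learnable under $\mathcal A_q$ is PAC learnable under $\mathcal A_q$ from a sample of size polynomial in $1/\e$ and $\ln(1/\delta)$.
\item $\ell_q(n)$ decays exponentially in $n$.
\end{enumerate}
In particular, 1) holds for $q=2$ and $q=3$.
\end{theorem}

\begin{IEEEproof}
The class of finite line-free sets is learnable by Lemma \ref{l:memo}(a), since $\ell_q(n)\to0$. By Lemma \ref{l:memo}(b), it needs more than $q^n/2$ examples at accuracy $\ell_q(n)/8$. So 1) implies 2). Now assume 2), and let $\C$ be PAC learnable under $\mathcal A_q$.

{\em Dense sets contain many flats.} Let $V$ be a flat and $\phi\colon\FF_q^k\to V$ a uniformly random affine map. We claim that there is $b_k\geq1$ such that every $E\subseteq V$ of density $\eta$ contains the image of $\phi$ with probability at least $(\eta/2)^{b_k}$.

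Choose $n=O(\ln(2/\eta))$ with $\ell_q(n)<\eta/2$. With probability at least $\eta/2$, the preimage of $E$ under a random affine map $\FF_q^n\to V$ has density at least $\eta/2$, and so contains a line. There are at most $q^{2n}$ lines, and the restriction of the map to each is uniformly random. For $k=1$ we thus get the bound $(\eta/2)q^{-2n}$. For the inductive step, apply the claim for $k-1$ to the sets $\{x\colon x+\FF_qv\subseteq E\}$, and average over the direction $v$ by Jensen's inequality.

{\em The entropy is polynomial.} Suppose $m_0$ examples suffice for accuracy $1/(16q)$ and confidence $1/2$, and fix $k>2^{m_0+1}(16q)^2$. Put $\beta=(\e/8)^{b_k}$ and $\gamma=\beta^2/(32k)$. Suppose that $\F\subseteq\C$ is $\e$-separated on $V$ and $\log_2|\F|\geq q^{k-1}\lceil\gamma^{-2}\rceil+1$. We derive a contradiction.

Let $c$ be uniform in $\F$. Reveal $T$ independent random affine maps $\FF_q^{k-1}\to V$ and the values of $c$ on their images. Let $p^T(x)$ be the resulting conditional probability that $c(x)=1$. As in Lemma \ref{l:detect}, choose $1\leq T\leq\lceil\gamma^{-2}\rceil$ for which $\Delta(x)=|p^{T+1}(x)-p^T(x)|$ has mean at most $\gamma$. Let $h$ be the indicator of $\{p^T>1/2\}$. Given the maps, $h$ depends on at most $Tq^{k-1}$ labels. So $\{c\neq h\}$ has mean density at least $\e/4$, as in Corollary \ref{c:blocks}. By the claim, it contains the image of an independent $\phi$ with probability at least $\beta$.

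Let $\omega$ consist of $\phi$ and the revealed data. Let $H_j$ be the event that $c\neq h$ everywhere on $\phi(\{z_j=0\})$. With probability at least $\beta/2$, all the $\Pr(H_j\mid\omega)$ are at least $\beta/2$. If $z_j\neq0$, then $x=\phi(z)$ is uniform and independent of the restriction of $\phi$ to $\{z_j=0\}$. Using this restriction as the $(T+1)$st map, we obtain
\[\Pr(H_j,\ c(x)=h(x)\mid\omega)\geq\tfrac12\Pr(H_j\mid\omega)-\E(\Delta(x)\mid\omega).\]
The averaging that follows (\ref{eq:face}) now gives one $\omega$ and $f_1,\dots,f_k\in\F$ such that $|f_j-h|\circ\phi$ equals $1$ on $\{z_j=0\}$ and has mean at most $3/4$ on the complement.

The functions $\xi_j=1_{\{z_j=0\}}-1/q$ are orthogonal and bounded by $1$, and $\langle|f_j-h|\circ\phi,\xi_j\rangle\geq1/(8q)$. If a hypothesis $f$ is within $1/(16q)$ of $f_j$ on the flat $\phi(\FF_q^k)$, then $\langle|f-h|\circ\phi,\xi_j\rangle\geq1/(16q)$. By Bessel's inequality this holds for at most $(16q)^2$ indices $j$. Counting hypotheses as in Theorem \ref{th:main} gives $k/2\leq2^{m_0}(16q)^2$, a contradiction.

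{\em The flat need not be known.} By the entropy bound and Theorem \ref{th:BI}, there is $m=\e^{-O(1)}$ such that each flat $V$ has a rule $L_V$ with mean error at most $\e$ from $m$ examples. Given a sample $x_1,\dots,x_m$ from an unknown flat, classify $x$ by means of $L_{V'}$, where $V'$ is the affine hull of $x_1,\dots,x_m,x$. Conditionally on $V'$, these $m+1$ points are uniform among the tuples with hull $V'$. Since $\dim V'\leq m$, such tuples form a fraction at least $\prod_{i\geq1}(1-q^{-i})>1/4$ of $(V')^{m+1}$. So the mean error is at most $4\e$. Repeating $O(\ln(2/\delta))$ times and selecting by Theorem \ref{th:BI} gives error $O(\e)$ with probability $1-\delta$.
\end{IEEEproof}

\section{Three examples at the boundary}\label{s:limits}

The first example uses a random subspace-evasive set, cf. \cite{PR}. Power sets of evasive sets also serve as concept classes in \cite{BKLST}.

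\begin{example}[The exponent is unbounded]
Fix an integer $r\geq2$. Let $\C$ consist of the finite sets of binary sequences whose density in each flat of dimension $k$ is at most $2r(l+2)2^{-l}$, where $l=\lfloor k/(4r)\rfloor$. By Lemma \ref{l:memo}(a), $\C$ is PAC learnable under $\mathcal A_2$.

Form $A\subseteq\FF_2^n$ by keeping each point independently with probability $2^{-n/r}$. Let $l\leq n/(2r)$ and $s=2r(l+2)$. The probability that some flat of dimension $l$ in $\FF_2^n$ contains $s$ points of $A$ is at most $2^{n(l+1)}2^{ls}2^{-sn/r}\leq2^{-n}$. So for large $n$ there is a set $A$, of density at least $2^{-n/r-1}$, for which this happens for no such $l$. This set belongs to $\C$. Indeed, a flat of dimension $k\leq2n$ splits into flats of dimension $\lfloor k/(4r)\rfloor\leq n/(2r)$, while for $k>2n$ the density of $A$ is at most $2^{-k/2}$.

By Lemma \ref{l:memo}(b), the sample complexity of $\C$ is $\Omega(\e^{-r})$. So under $\mathcal A_2$ all learnable classes are polynomially learnable, but there is no common exponent. This is outside both cases of the conjecture in \cite{P}.
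\end{example}

\begin{example}[Identification of bits is needed]
Let $\Omega$ be the disjoint union of cubes $\{0,1\}^{n_r}$, $r\geq2$. Let $\PP$ consist of the uniform distributions on their faces. These are the laws obtained from the cubes by fixing and negating bits only. Let $A_r$ be the set of points of the $r$th cube whose coordinate sum is divisible by $r$, and let $\C$ consist of all sets contained in some $A_r$.

By unimodality of the binomial distribution, $A_r$ has density at most $1/r+2/\sqrt k$ in a face of dimension $k$. So $\C$ is learnable by Lemma \ref{l:memo}(a). For large $n_r$ the density of $A_r$ in its cube is at least $1/(2r)$, and accuracy $1/(16r)$ requires more than $2^{n_r-1}$ examples. This can grow arbitrarily fast.
\end{example}

\begin{example}[The unlabelled sample cannot be bounded]\label{ex:hidden}
Let $t_r$, $r\geq2$, be arbitrary positive integers. We construct a closed $\G$ and a class, properly PAC learnable under $\PP(\G)$, that needs more than $t_r$ points at accuracy $1/(16r)$ when the distribution is unknown.

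Fix $r$ and a sufficiently large $n=n_r$. Call distinct $u,u'\in\{0,1\}^n$ {\em linked} if their Hamming distance differs from $n/2$ by at least $n^{2/3}$. A {\em $D$-cube} is the image of a substitution in which exactly $D$ variables occur. We use three facts.
\begin{itemize}
\item[(a)] If $5\leq D\leq\sqrt n$, two random points of a $D$-cube are linked with probability at least $1/20$. Indeed, twice the deviation of their distance from $n/2$ is distributed as the modulus of a Rademacher sum of variance at least $n^2/(D+1)$. By the Paley--Zygmund inequality, its square is at least half the variance with probability at least $1/12$. The two points coincide with probability at most $1/32$.
\item[(b)] A set without linked pairs has density at most $2^{-\lfloor D/4\rfloor}$ in a $D$-cube. Indeed, varying the $\lfloor D/4\rfloor$ least used variables changes at most $n/4$ coordinates.
\item[(c)] Some set $A$ of density at least $1/(2r)$ has density at most $2/r$ in every $D$-cube with $D>\sqrt n$. Take a random set of density $1/r$ and apply Hoeffding's inequality; there are at most $(2n+2)^n$ cubes.
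\end{itemize}

We now apply the secret sharing scheme of \cite{ISN}. Let $\mathcal J$ be the family of sets of $t_r+1$ pairwise unlinked points. A {\em key} is a tuple $\kappa=(\kappa_J)_{J\in\mathcal J}$ of subsets of $A$, and $S(\kappa)$ is the symmetric difference of all its entries. Put
\[g_\kappa(u)=\big(r,u,(\kappa_J)_{J\not\ni u}\big),\qquad c_\kappa=g_\kappa(S(\kappa)).\]
Let $\G$ be the closure of all the $g_\kappa$ under substitutions, and let $\C$ consist of all the $c_\kappa$, for all $r$. Note that $\emptyset\in\C$.

The images of two linked points determine $\kappa$. Hence two different samplers $g_\kappa,g_{\kappa'}$ agree on no linked pair. Consider the image of a $D$-cube under $g_\kappa$. If $r$ or $D$ is bounded in terms of $\e$, then so is the support, and any concept consistent with a sample of bounded size is accurate with high probability. Otherwise, by (b) and (c), the empty set is accurate unless the target is $c_\kappa$ and $D\leq\sqrt n$. In that last case, by (a), a sample of size $O(\ln(2/\delta))$ reveals $\kappa$. Selecting among these three candidates by Theorem \ref{th:BI} gives a proper PAC rule.

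On the other hand, choose $\kappa$ uniformly, and take the law of $g_\kappa$ with the target $c_\kappa$. With probability tending to $1$ as $n\to\infty$, the seeds of $t_r$ examples and of a test point form a set $J\in\mathcal J$. The entry $\kappa_J$ then appears in none of these points, so they are independent of the uniformly random set $S(\kappa)\subseteq A$. For large $n$, the mean error of any rule on $g_\kappa(A)$ is therefore at least $\lambda(A)/4$. As in Lemma \ref{l:memo}(b), the error exceeds $1/(16r)$ with probability at least $1/7$.
\end{example}

\section{Conclusion}

The passage from learnable to polynomially learnable does not need the full strength of the distribution-free model. For labelled examples, it is enough that the random bits behind the inputs can be fixed, negated and tied together. This condition is sufficient; we have not characterized all the families with Vidyasagar's property. The exponent given by our proof is also very large, and in the distribution-free case we do not recover the rate $O(1/\e)$.

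{\em Problem 1.} How does the best exponent in Theorem \ref{th:main} grow with $\dim_\G\C$?

{\em Problem 2.} For the linear samplers into $\R^p$, is the unlabelled sample in Corollary \ref{c:labels} also of polynomial size?

{\em Problem 3.} Does Vidyasagar's property hold for $\mathcal A_q$ when $q\geq4$? By Theorem \ref{th:flats}, this is a question about line-free sets.

\begin{thebibliography}{99}

\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H\aa stad, M. Kiwi, and M. Sudan, ``Linearity testing in characteristic two,'' {\em IEEE Trans. Inform. Theory}, vol. 42, 1996.

\bibitem{BI} G. M. Benedek and A. Itai, ``Learnability with respect to fixed distributions,'' {\em Theoret. Comput. Sci.}, vol. 86, 1991.

\bibitem{BKLST} G. Blanc, C. Koch, J. Lange, C. Strassle, and L.-Y. Tan, ``Samplability makes learning easier,'' arXiv:2512.01276.

\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld, ``Self-testing/correcting with applications to numerical problems,'' {\em J. Comput. System Sci.}, vol. 47, 1993.

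\bibitem{CD} Y. Cai and C. Daskalakis, ``Learning multi-item auctions with (or without) samples,'' arXiv:1709.00228.

\bibitem{CM} L. N. Coregliano and M. Malliaris, ``High-arity PAC learning via exchangeability,'' preprint, 2024.

\bibitem{DKRZ} R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, ``A metric entropy bound is not sufficient for learnability,'' {\em IEEE Trans. Inform. Theory}, vol. 40, 1994.

\bibitem{EG} J. S. Ellenberg and D. Gijswijt, ``On large subsets of $\FF_q^n$ with no three-term arithmetic progression,'' {\em Ann. of Math.}, vol. 185, 2017.

\bibitem{Er} P. Erd\H{o}s, ``On extremal problems of graphs and generalized graphs,'' {\em Israel J. Math.}, vol. 2, 1964.

\bibitem{FK} H. Furstenberg and Y. Katznelson, ``An ergodic Szemer\'edi theorem for IP-systems and combinatorial theory,'' {\em J. Analyse Math.}, vol. 45, 1985.

\bibitem{HMS} R. Holzman, S. Moran, and A. Shlimovich, ``Uniform laws of large numbers in product spaces,'' arXiv:2603.24493.

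\bibitem{HKLM} M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, ``Realizable learning is all you need,'' arXiv:2111.04746.

\bibitem{ISN} M. Ito, A. Saito, and T. Nishizeki, ``Secret sharing scheme realizing general access structure,'' in {\em Proc. IEEE Globecom}, 1987.

\bibitem{LB} T. Lechner and S. Ben-David, ``Impossibility of characterizing distribution learning -- a simple solution to a long-standing problem,'' arXiv:2304.08712.

\bibitem{LM} R. Livni and Y. Mansour, ``Graph-based discriminators: sample complexity and expressiveness,'' in {\em Proc. NeurIPS}, 2019.

\bibitem{Mo} A. Montanari, ``Estimating random variables from random sparse observations,'' {\em European Trans. Telecommun.}, vol. 19, 2008.

\bibitem{P} V. Pestov, ``A note on sample complexity of learning binary output neural networks under fixed input distributions,'' arXiv:1007.1282.

\bibitem{P2} V. Pestov, ``PAC learnability under non-atomic measures: a problem by Vidyasagar,'' arXiv:1105.5669.

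\bibitem{PR} P. Pudl\'ak and V. R\"odl, ``Pseudorandom sets and explicit constructions of Ramsey graphs,'' {\em Quad. Mat.}, vol. 13, 2004.

\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in {\em Proc. SODA}, 2012.

\bibitem{Sch} R. E. Schapire, ``The strength of weak learnability,'' {\em Machine Learning}, vol. 5, 1990.

\bibitem{V} M. Vidyasagar, {\em Learning and Generalization, with Applications to Neural Networks}, 2nd ed. Springer, 2003.

\end{thebibliography}
\end{document}
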